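# *A randomized log barrier and simplex hybrid for linear feasibility, subexponential in the number of thin directions.*

Claude

*Autonomous unpublished manuscript*

---

Let $A$ be a real $M\times N$ matrix, $M\ge N$, whose cone $\{x : Ax\ge \mathbf 0\}$ contains a unit ball of codimension $k$ centred at distance $\kappa$ from the origin. Nothing is assumed about the thickness of the cone in the other $k$ directions. This paper gives a randomized algorithm which finds $x$ with $Ax>\mathbf 0$, or proves that there is none, in an expected $M^{O(1)}\,2^{O(\sqrt{k\log (k+2)})}\log(2+\kappa)$ real arithmetic operations.

The algorithm alternates Newton descents on a decoupled log barrier with simplex-like moves. Up to polynomial factors, the cases $k=0$ and $k=N$ are the classical bounds for interior point methods and for randomized simplex methods.

**Keywords:** Linear programming, log barrier, simplex, hybridization, condition number

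---

## 1 Introduction

Two kinds of bounds are classical for finding $x$ such that $Ax>\mathbf 0$. Interior point methods (Nesterov and Nemirovskii, 1994; Lee and Sidford, 2013) and rescaling methods (Dadush et al., 2020) use $M^{O(1)}\log(2+1/\rho)$ operations, where $\rho$ is the margin. Randomized simplex methods with sampling (Kalai, 1992; Clarkson, 1995; Matoušek et al., 1996) use $M^{O(1)}2^{O(\sqrt{N\log N})}$ operations on average, whatever the margin. Running both gives the smaller of the two bounds.

Chan-Hon-Tong (2020) suggests that a real mixture could do better than this portfolio. That paper minimizes the barrier $v^TAA^Tv-\mathbf 1^T\log v$, whose minimizer is the diagonal scaling of Khachiyan and Kalantari (1992). It proves that greedy moves on the most violated constraints can be inserted without harming the Newton descent. It does not prove that they help.

This raises a quantitative question: **which part of the ill-conditioning can vertex moves take away from this barrier?** The margin measures only the thinnest direction of the cone. One very thin direction ruins the first bound, while the second bound pays for all $N$ directions, thin or not.

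The contribution of this paper is to prove that the work can be split. Vertex moves absorb the $k$ thinnest directions at the price of a linear program of dimension $k$, however thin these directions are. The barrier pays only for the next one. In particular, the expected number of operations is polynomial in $M$ if the cone is thinner than $2^{-\mathrm{poly}(M)}$ in only $O(\log^2M/\log\log M)$ directions. To my knowledge, no bound of this form was known.

The proof borrows several tools:

- the random facet recursion of Kalai (1992) and Matoušek et al. (1996), driven by an improvement oracle as in Gärtner (1995);
- the reweighting of Clarkson (1995);
- a determinant potential, as in Dadush et al. (2020);
- a selection of rows modelled on the quantitative Helly theorem of Naszódi (2016).

The first two tools normally need small exact bases, which do not exist here. The new point is that small approximate bases do exist, and that a Newton descent can gain more than their error.

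Section 2 states and proves the result. Section 3 compares it with each ingredient alone and with earlier work.

## Notation

$A_m$ is row $m$ of $A$, $A_G$ keeps the rows in $G$, and $[M]=\{1,\dots,M\}$. The support of a vector $v$ is $\operatorname{supp}v$, and $\mu(G)=\sum_{m\in G}\mu_m$. Norms are Euclidean, $\|y\|_H^2=y^THy$, and $\preceq$ is the semidefinite order. Logarithms are natural.

An *operation* is an arithmetic operation, a comparison or a square root on real numbers, or a random draw. Bit complexity is not considered.

## 2 Log barrier algorithm with random vertex moves

### 2.1 Homogeneous linear feasibility

The input is $A\in\mathbb R^{M\times N}$ with nonzero rows. Rows can be repeated, so assume $M\ge\max(N,2)$. As in Chan-Hon-Tong (2020), put $x(v)=A^Tv$.

The task is to return either $x$ with $Ax>\mathbf 0$, or an *infeasibility certificate*, meaning a nonzero $v\ge\mathbf 0$ with $x(v)=\mathbf 0$. By Gordan's theorem, exactly one of the two exists. Appendix A treats general systems $Ax\ge b$.

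### 2.2 Thin directions

For $0\le k\le N$, define

$$\kappa_k=\min\{\|z\| :\ \text{some subspace } U \text{ of dimension } k \text{ satisfies } A_mz\ge \operatorname{dist}(A_m,U)\text{ for all } m\},$$

with $\kappa_k=\infty$ if there is no such $z$. The condition says that the unit ball of $U^\perp$, translated to $z$, lies in the cone $\{Ax\ge\mathbf 0\}$. Thus

$$1/\rho=\kappa_0\ge\kappa_1\ge\dots\ge\kappa_N=0,$$

where $\rho$ is the margin of the normalized rows, taken to be $0$ if $Ax>\mathbf 0$ has no solution.

For example, suppose that a unit vector satisfies every row weakly, and has margin $\gamma$ on all rows outside a set of rank $k$. Then $\kappa_k\le1/\gamma$. In general, the rows responsible for the thinness are only close to $U$, and they can have full rank.

### 2.3 Main statement

*Theorem:*

**There is a randomized algorithm which, given $A$ only, returns a solution of $Ax>\mathbf 0$ or an infeasibility certificate. Its output is always correct. For every $k$ with $\kappa_k<\infty$, its expected number of operations is at most**

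$$M^{O(1)}\;2^{O(\sqrt{k\log(k+2)})}\;\log(2+\kappa_k).$$

**The implied constants are absolute.**

*Algorithm:*

Suppose for now that $k$ and an integer $\Lambda\ge1$ with $\kappa_k\le e^\Lambda$ are given. Appendix B removes this assumption. Put

$$d=2k+1,\qquad c=c_0M^2\Lambda,\qquad g=\big\lceil 3d^3\log\big(2(2M+1)^k\big)\big\rceil .$$

Several error terms below are $O(M^2\Lambda)$, with constants that do not depend on $c_0$. The absolute constant $c_0$ is chosen so that $c$ exceeds each of them.

For a set $G$ of rows, the barrier and the set of states are

$$F_G(v)=\|x(v)\|^2-\sum_{m\in G}\log v_m,\qquad K_G=\{v\ge\mathbf 0:\ \operatorname{supp}v\subseteq G,\ \|x(v)\|\le1\}.$$

Progress is measured by the *depth* $D$:

$$H(v)=I+\sum_m v_m^2A_m^TA_m,\qquad D(v)=\tfrac12\log\det H(v),\qquad w(G)=\sup_{v\in K_G}D(v).$$

The function $w$ is nondecreasing for inclusion, and may be infinite. The algorithm uses three routines, constructed in sections 2.4.1 to 2.4.3.

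- `newton(G, v)` runs a bounded number of Newton steps on $F_G$. It reports either *gain* or *converged*.
- `vertex(v)` moves a state onto at most $d$ rows.
- `small(G)` handles at most $2d$ rows by linear programming in low dimension. If it finds an infeasibility certificate, the whole algorithm stops.

```
facet(G, v):                      // v in K_G, with at most d nonzero entries
1: if |G| <= 2d: return vertex(small(G))
2: draw h uniformly in G \ supp(v)
3: v1 = facet(G \ {h}, v)
4: p = newton(G, v1)
5: if converged: return vertex(p)
6: return facet(G, vertex(p))

hybrid(A):
1: mu = (1,...,1)
2: repeat
3:    R = set of g independent draws from [M], with probabilities proportional to mu
4:    v = facet(R, 0);  V = {};  mu' = mu
5:    while p = newton([M] \ V, v) reports gain:
6:       S = supp(vertex(p)) \ R
7:       subtract min_S mu' from mu' on S;  add to V the rows where mu' = 0
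8:    if newton([M], p) converges: return its solution x
9:    if mu(V) <= mu([M]) / (3d): double mu on V
```

In line 8, $p$ is the output of the last call in line 5, which converged.

### 2.4 Proof

Fix $U$ and $z$ attaining $\kappa_k$. They appear only in the analysis. For every $v\in K_{[M]}$,

$$\sum_m v_m\operatorname{dist}(A_m,U)\le x(v)^Tz\le e^\Lambda. \tag{1}$$

Also, if $\mathbf 0\le q\le\gamma v$ with $\gamma\ge1$, then $H(q)\preceq\gamma^2H(v)$, so

$$D(q)\le D(v)+N\log\gamma. \tag{2}$$

#### 2.4.1 Newton descent either converges or gains depth

**Lemma 1:** Given $v\in K_G$, the routine `newton` performs $O(M^3\Lambda)$ Newton steps and returns $p\in K_G$ with one of two reports.

- *Gain:* $D(p)\ge D(v)+5c$.
- *Converged:* $w(G)\le D(p)+c$. In this case it also returns $x$ with $A_Gx>\mathbf 0$.

**Starting point:** The state $v$ may have zero entries, so it is first completed. Let $H=H(v)$ and

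$$t_m=(A_mH^{-1}A_m^T)^{-1/2},\qquad y=H^{-1}\sum_{m\in G}t_mA_m^T.$$

By the triangle inequality, $\|y\|_H\le M$. Hence $\|y\|\le M$ and $|v_mA_my|\le M$ for all $m$. For $m\in G$, put

$$u^0_m=\frac{t_m+Mv_m-v_m^2A_my}{2M}\ \ge\ \frac{t_m}{2M}.$$

Since $Hy=y+\sum_mv_m^2(A_my)A_m^T$, we get $x(u^0)=(y+Mx(v))/(2M)$. So $\|x(u^0)\|\le1$.

**Descent:** At a point $u$, positive on $G$, let $\Delta$ be the Newton direction of $F_G$. Let $\lambda$ be the Newton decrement and $\delta_m=\Delta_m/u_m$. Then $\lambda^2=2\|x(\Delta)\|^2+\|\delta\|^2$. The Newton equation gives

$$A_m\,x(u+\Delta)=\frac{1-\delta_m}{2u_m}\quad(m\in G),\qquad \|x(u+\Delta)\|^2=\frac12\sum_{m\in G}(1-\delta_m^2)\le\frac M2. \tag{3}$$

The second identity follows from the first by multiplying by $u_m+\Delta_m$ and summing.

The function $F_G$ is self-concordant. So the damped step $u\leftarrow u+\Delta/(1+\lambda)$ stays positive and decreases $F_G$ by at least $\lambda-\log(1+\lambda)$ (Nesterov and Nemirovskii, 1994). This decrease exceeds $1/40$ when $\lambda>1/4$. The new point is a convex combination of $u$ and $u+\Delta$. By (3), all iterates from $u^0$ therefore satisfy $\|x(u)\|\le\sqrt M$.

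The routine takes damped steps from $u^0$. It stops when $\lambda\le1/4$, or after $\lceil40(6Mc+1)\rceil$ steps.

**First case:** Suppose that $\lambda\le1/4$. Then $|\delta_m|\le1/4$, and $x=x(u+\Delta)$ satisfies $A_mx\ge 3/(8u_m)>0$ on $G$. Return $x$ and $p=(u+\Delta)/\sqrt M\in K_G$.

For any $q\in K_G$ and $m\in G$,

$$\frac{3q_m}{8u_m}\le x(q)^Tx\le\sqrt{M/2}.$$

Since $p\ge 3u/(4\sqrt M)$, this gives $q\le3Mp$. By (2), $w(G)\le D(p)+N\log(3M)\le D(p)+c$.

**Second case:** Otherwise $F_G$ has decreased by at least $6Mc+1$. Its quadratic part was at most $1$ at the start, so $\sum_{m\in G}\log(u_m/u_m^0)\ge6Mc$. Hence some row $m$ has $u_m\ge e^{6c}t_m/(2M)$.

Return $p=(v+u/\sqrt M)/2\in K_G$. We have $H(p)\succeq\frac14\big(H+\frac{u_m^2}{M}A_m^TA_m\big)$, and

$$\det\Big(H+\frac{u_m^2}{M}A_m^TA_m\Big)=\Big(1+\frac{u_m^2}{Mt_m^2}\Big)\det H .$$

Therefore $D(p)\ge D(v)+6c-\log(2M^{3/2})-N\log2\ge D(v)+5c$. ∎

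#### 2.4.2 A state can be moved onto $2k+1$ rows

**Lemma 2:** Given $v\in K_G$, the routine `vertex` uses $M^{O(1)}$ operations and returns $v'\in K_G$ with $|\operatorname{supp}v'|\le d$ and $D(v')\ge D(v)-c$.

**Choice of $k$ rows:** Put $a_m=v_mA_m$. Repeatedly select the $a_m$ farthest from the span of those already selected. Stop after $k$ selections, or earlier if all distances are zero.

Let $J$ be the set of selected indices and $W$ the span of the selected vectors. Let $\ell_1\ge\ell_2\ge\cdots$ be the successive distances, and $q_1,q_2,\dots$ the Gram–Schmidt unit vectors. The selection rule gives $|a_mq_j|\le\ell_j$ for all $m$ and $j$.

Put $\eta=\max_m\operatorname{dist}(a_m,W)$. We claim that

$$\eta\le2^{k+1}e^\Lambda. \tag{4}$$

If $\eta>0$, make one more selection for the analysis. This gives vectors $b_1,\dots,b_{k+1}$, with $\ell_{k+1}=\eta$. Their span has dimension $k+1$, so it contains a unit vector $y=\sum_jy_jq_j$ orthogonal to $U$.

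By (1), $|b_iy|\le e^\Lambda$. Moreover $b_iq_i=\ell_i$, and $b_iq_j=0$ for $j>i$. Hence

$$\ell_i|y_i|\le e^\Lambda+\sum_{j<i}\ell_j|y_j|.$$

By induction, $\sum_j\ell_j|y_j|\le2^{k+1}e^\Lambda$. Since $\sum_j|y_j|\ge1$ and $\ell_j\ge\eta$, (4) follows.

**These rows carry the depth:** Complete the $q_j$, $j\le|J|$, to an orthonormal basis. Hadamard's inequality in this basis gives

$$\det H(v)\le(1+M\eta^2)^{N-|J|}\prod_{j\le|J|}(1+M\ell_j^2).$$

Let $v_J$ be $v$ with the entries outside $J$ set to zero. Then $\det H(v_J)$ is the sum of the principal minors of the Gram matrix of the selected vectors, including the empty minor. Keeping the leading minor on $\{j:\ell_j\ge1\}$ gives $\det H(v_J)\ge\prod_{j\le |J|}\max(1,\ell_j^2)$. So

$$D(v)\le D(v_J)+\tfrac N2\log\big((M+1)(1+\eta^2)\big).$$

**Choice of $k+1$ more rows:** The vector $x(v_J)$ may be long, so it must be balanced. Apply Carathéodory's theorem to the projections on $W$ of the $a_m$, $m\in\operatorname{supp}v\setminus J$. It gives coefficients $\alpha_m\ge0$, at most $k+1$ of them nonzero, with $\sum\alpha_m\le M$, such that $\sum_{m\notin J}\alpha_ma_m$ and $\sum_{m\notin J}a_m$ have the same projection on $W$. They are computed by Gaussian elimination, removing one row at a time.

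Let $u$ equal $v$ on $J$, and $u_m=\alpha_mv_m$ elsewhere. Then $x(u)$ and $x(v)$ have the same projection on $W$, and $\operatorname{dist}(x(u),W)\le M\eta$. So $v'=u/(1+M\eta)$ lies in $K_G$.

By (2), $D(v')\ge D(v_J)-N\log(1+M\eta)$. By (4), the total loss is $O(M^2\Lambda)$. ∎

**Implications:** There are finitely many sets of rows. So Lemma 2 gives a set $B^*$ with

$$|B^*|\le d,\qquad w(B^*)\ge w([M])-c. \tag{5}$$

If $w([M])=\infty$, this means $w(B^*)=\infty$.

#### 2.4.3 Small sets of rows are solved in low dimension

We use one known result. A linear program with $n\ge2$ variables and $m$ constraints can be solved, or found infeasible, in an expected $(n+m)^{O(1)}2^{O(\sqrt{n\log n})}$ operations (Clarkson, 1995; Kalai, 1992; Matoušek et al., 1996).

**Lemma 3:** For $|G|\le2d$, the routine `small` returns an infeasibility certificate, or $v\in K_G$ with $D(v)\ge w(G)-c$. Its expected cost is $M^{O(1)}2^{O(\sqrt{d\log(2d)})}$.

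All programs below have their variables indexed by $G$. First solve $v\ge\mathbf 0$, $\mathbf 1^Tv=1$, $x(v)=\mathbf 0$. A solution is a certificate.

If there is none, the polyhedron $\{v\ge\mathbf 0,\ \|x(v)\|_\infty\le1\}$ is bounded. For each $i\in G$, let $p^i$ maximize $v_i$ over it. Return $v=\sum_ip^i/(M\sqrt N)\in K_G$. Every $q\in K_G$ satisfies $q\le M\sqrt N\,v$, and (2) concludes. ∎

#### 2.4.4 Removing random rows leads to few descents

**Lemma 4:** Let $|G|\le g$. Unless a certificate is found, `facet(G, v)` returns $v'\in K_G$ with $|\operatorname{supp}v'|\le d$ and $D(v')\ge w(G)-2c$. The expected total number of calls to `facet` is at most $g\exp(3\sqrt{d\log g})$.

A value returned in line 1 or line 5 has the stated properties by Lemmas 1 to 3. If line 6 is reached, its argument $v_2=\texttt{vertex}(p)$ satisfies

$$D(v_2)\ge D(v_1)+4c>w(G\setminus\{h\}). \tag{6}$$

So the Newton gain covers both approximation errors, and $v_2$ is strictly deeper than every state that avoids $h$.

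**Forced rows:** Let

$$E(G,v)=\{h'\in G:\ w(G\setminus\{h'\})<D(v)\}.$$

This set is contained in $\operatorname{supp}v$, so it has at most $d$ elements. Let $T(n,j)$ be the supremum of the expected number of calls when $|G|=d+n$ and $d-|E(G,v)|\le j$. For $n\le d$ there is one call. Suppose now that $n>d$.

In line 3, $E(G\setminus\{h\},v)\supseteq E(G,v)$, because $h\notin E(G,v)$ and $w$ is monotone.

For line 6, list $G\setminus E(G,v)$ as $h_1,h_2,\dots$, with $w(G\setminus\{h_i\})$ nondecreasing. Each $h_i$ is drawn with probability at most $1/n$. Suppose that $h=h_i$ and that line 6 is reached. By (6), $E(G,v_2)$ contains $h_1,\dots,h_i$. It also contains $E(G,v)$, since $D(v)\le w(G\setminus\{h\})<D(v_2)$. This forces $i\le j$, and gives

$$T(n,j)\le1+T(n-1,j)+\frac1n\sum_{i=1}^jT(n,j-i).$$

**Solving the recurrence:** Put $\varepsilon=2\sqrt{\log g/d}$. Since $g\ge3$, we have $n\varepsilon\ge2$ for $n>d$. Define $f(d)=1$ and

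$$f(n)=\frac{1+f(n-1)}{1-1/(n\varepsilon)}.$$

As $\sum_{i\ge1}(1+\varepsilon)^{-i}=1/\varepsilon$, induction on $n$ and $j$ gives $T(n,j)\le f(n)(1+\varepsilon)^j$.

The inequality $1/(1-s)\le e^{2s}$ on $[0,1/2]$ gives $f(n)\le n\cdot n^{2/\varepsilon}$. So

$$T(n,d)\le g\exp\big(\varepsilon d+2\varepsilon^{-1}\log g\big)=g\exp\big(3\sqrt{d\log g}\big).\qquad∎$$

Applied to all the rows, this recursion would put $\sqrt{k\log M}$ in the exponent. The next two sections replace it by $\sqrt{k\log k}$.

#### 2.4.5 A small sample is almost as deep as most of the instance

**Lemma 5:** Let $R$ be drawn as in line 3 of `hybrid`. With probability at least $1/2$, there is a set $V^*$ disjoint from $R$ such that

$$\mu(V^*)\le\frac{\mu([M])}{3d^2},\qquad w([M]\setminus V^*)\le w(R)+c.$$

**The random event:** This is an $\varepsilon$-net argument (Haussler and Welzl, 1987), made in the affine space $z+U$ instead of $\mathbb R^N$. On this $k$-dimensional space, the $M$ rows have at most $\sum_{i\le k}2^i\binom Mi\le(2M+1)^k$ sign patterns.

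A fixed set of relative weight at least $1/(3d^3)$ is missed by $R$ with probability at most $e^{-g/(3d^3)}$. By the union bound and the choice of $g$, the following holds with probability at least $1/2$:

> If $y\in z+U$ and $A_Ry\ge\mathbf 0$, then the rows with $A_my<0$ have total weight at most $\mu([M])/(3d^3)$.

Assume this event. If $w(R)=\infty$, take $V^*=\emptyset$.

**Test points:** Otherwise $A_R$ has no infeasibility certificate, since its multiples would have unbounded depth. So $\|x(v)\|/\|v\|$ is bounded below on nonzero nonnegative vectors supported in $R$, and $F_R$ has a minimizer $\nu$.

Put $x^*=x(\nu)$. Stationarity gives $A_mx^*=1/(2\nu_m)$ for $m\in R$, and $\|x^*\|^2=|R|/2$. Thus $\nu/\sqrt M\in K_R$, and (2) gives $D(\nu)\le w(R)+\frac N2\log M$.

Let $\xi_1,\dots,\xi_k$ be a basis of $U$ which is orthonormal for $H(\nu)$. Then $\|\xi_j\|\le1$, and $|A_m\xi_j|\le1/\nu_m$ for $m\in R$. So the points $x^*\pm\xi_j/2$ satisfy the rows of $R$ weakly, and have norm at most $M$.

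With $\Pi$ the orthogonal projection on $U$, define

$$y_j^\pm=z+\frac1M\,\Pi\,(x^*\pm\xi_j/2)\ \in\ z+U.$$

For $m\in R$, we have $A_my_j^\pm\ge A_mz-\operatorname{dist}(A_m,U)\ge0$.

Let $V^*$ be the set of rows which are negative on one of these $2k$ points. It is disjoint from $R$, and its weight is at most $2k\,\mu([M])/(3d^3)\le\mu([M])/(3d^2)$.

**Depth of the other rows:** Let $p\in K_{[M]\setminus V^*}$. Since $\xi_j=M(y_j^+-y_j^-)$,

$$\sum_mp_m|A_m\xi_j|\le M\,x(p)^T(y_j^++y_j^-)\le2M(1+e^\Lambda).$$

For a unit vector $\zeta\perp U$, (1) gives $\sum_mp_m|A_m\zeta|\le e^\Lambda$.

Let $X$ be the square matrix whose columns are the $\xi_j$ and an orthonormal basis of $U^\perp$. Every diagonal entry of $X^TH(p)X$ is at most $\gamma^2=1+4M^2(1+e^\Lambda)^2$. By Hadamard's inequality,

$$\det H(p)\,(\det X)^2\le\gamma^{2N}.$$

Now $(\det X)^{-2}$ is the determinant of the restriction of the form $H(\nu)$ to $U$. This is at most $\det H(\nu)$, by eigenvalue interlacing and $H(\nu)\succeq I$. Hence

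$$D(p)\le D(\nu)+N\log\gamma\le w(R)+c.\qquad∎$$

#### 2.4.6 Reweighting terminates

Consider a round of `hybrid` in which line 4 finds no certificate. By Lemma 4, $v\in K_R$ and $D(v)\ge w(R)-2c$. The set $V$ stays disjoint from $R$, so the calls in line 5 are legitimate.

**The inner loop is short:** After a gain in line 5, Lemmas 1 and 2 give

$$D(\texttt{vertex}(p))\ge D(v)+4c\ge w(R)+2c. \tag{7}$$

So the set $S$ of line 6 is not empty. Each pass adds a new row to $V$, and there are at most $M$ passes.

**The set $V$ is often light:** Suppose that the set $V^*$ of Lemma 5 exists. By (7), the support of $\texttt{vertex}(p)$ meets $V^*$. Since $V^*$ is disjoint from $R$, the set $S$ meets $V^*$.

We now use the covering argument of Bar-Yehuda and Even (1981). Let $s$ be the sum of the minima subtracted in line 7. Each pass takes its minimum from at least one row of $V^*$, so $s\le\mu(V^*)$. Each pass touches at most $d$ rows, so $\mu(V)\le ds$. Therefore $\mu(V)\le\mu([M])/(3d)$.

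Thus, conditionally on the past, each round stops the algorithm or doubles weights with probability at least $1/2$.

**The set $V$ meets $B^*$:** When the inner loop ends, $w([M]\setminus V)\le D(p)+c<\infty$. If $V$ misses $B^*$, then (5) gives $w([M])\le D(p)+2c$. A gain of $5c$ is then impossible, and line 8 returns a solution. So every doubling in line 9 affects a row of $B^*$.

After $t$ doublings, some row of $B^*$ has been doubled at least $t/d$ times. Hence

$$2^{t/d}\le\mu([M])\le M\Big(1+\frac1{3d}\Big)^t\le Me^{t/(3d)}.$$

This gives $t\le3d\log M$. The expected number of rounds is at most $6d\log M+2$.

**Total cost:** By Lemmas 1 to 4, conditionally on the past, a round has expected cost

$$M^{O(1)}\,\Lambda\,\exp\Big(O\big(\sqrt{d\log g}+\sqrt{d\log(2d)}\big)\Big).$$

Here $\log g=O(\log(2d)+\log\log(2M+1))$. If $d\ge\log(2M+1)$, the second term is absorbed by the first. Otherwise $\sqrt{d\log\log(2M+1)}\le\log(2M+1)$, which contributes only a polynomial factor.

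The total expected cost is therefore $M^{O(1)}2^{O(\sqrt{k\log(k+2)})}\Lambda$. With Appendix B, this proves the theorem. ∎

## 3 Discussion

### 3.1 Are both ingredients needed?

Newton descent alone satisfies no such bound, even for $k=1$. Take any strictly feasible $A'$ and $0<\epsilon<1$. Let $A$ be block diagonal, with blocks

$$\begin{pmatrix}1&\epsilon&0\\-1&\epsilon&0\\0&-1&1\end{pmatrix}\quad\text{and}\quad A'.$$

Take for $U$ the first axis, and $z=(0,1,1+\sqrt2)$ on the first block. This gives $\kappa_1(A)\le3+\kappa_0(A')$, whatever $\epsilon$ is.

**Proposition:** Started from $v_m=1/\|A_m\|$, damped Newton descent on $F_{[M]}$ needs $\Omega(\log(1/\epsilon)/\log M)$ steps to reach $Ax(v)>\mathbf 0$, as $\epsilon\to0$.

Adding the first two rows shows that $Ax(v)>\mathbf 0$ requires $(v_1+v_2)/v_3>1/\epsilon$. This ratio starts below $3$.

Initially $\|x(v)\|\le M$, and this remains true by (3). Moreover,

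$$\lambda^2=-2x(v)^Tx(\Delta)+\mathbf 1^T\delta\le\lambda\big(\sqrt2\,\|x(v)\|+\sqrt M\big),$$

so $\lambda\le3M$. A damped step multiplies each entry of $v$ by a factor between $1/(1+\lambda)$ and $2$. So the ratio grows by a factor at most $2(1+3M)$ per step. ∎

Now take $\epsilon=2^{-2^M}$, and let $A'$ be any strictly feasible integer instance of bit size polynomial in $M$. The hybrid uses polynomially many operations on average, while Newton descent uses exponentially many. No pivoting method is known to be polynomial on all such $A'$.

It is also not enough to project the rows on $U$ and solve one program of dimension $k$. The subspace $U$ is unknown, and the accuracy to which it is needed depends on the thinnest direction. The algorithm avoids this by selecting new rows after each gain.

The vertex moves used here are not the proper greedy improvements of Chan-Hon-Tong (2020), and they can increase the barrier. Whether the loop proposed there satisfies a similar bound remains open.

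### 3.2 Comparison with other bounds

Several bounds independent of the margin are known under structural assumptions. Tardos (1986) and Vavasis and Ye (1996) depend on the subdeterminants, or on the conditioning of all bases, of the constraint matrix. Norton et al. (1992) allow a fixed number of additional arbitrary rows and columns. The theorem above assumes nothing about the entries. It involves only the shape of the cone, and it neither contains these results nor is stated in terms of their parameters.

Allamigeon et al. (2022a) bound an interior point method by the straight line complexity of the central path. This gives strongly polynomial algorithms for several classes of programs (Dadush et al., 2026). However, following a central path can take $2^{\Omega(N)}$ steps on optimization problems with $O(N)$ constraints (Allamigeon et al., 2018), for any self-concordant barrier (Allamigeon et al., 2022b). The present algorithm follows no path, and is subexponential even at $k=N$.

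Since $\kappa_N=0$, a better exponent in $k$ would improve the bound $M^{O(1)}2^{O(\sqrt{N\log N})}$ for arbitrary real instances. For $M=O(N)$, the logarithm in that exponent can be removed (Gärtner, 1995; Hansen and Zwick, 2015). The theorem does not recover this refinement. Its polynomial factor is also large, so at $k=0$ it does not compete with the best interior point methods.

## 4 Conclusion

Mixing the decoupled barrier with vertex moves gives a guarantee beyond the minimum of the two classical bounds. In the subexponential bound for linear feasibility, the dimension can be replaced by the number of thin directions. The price is a factor logarithmic in the thickness of the remaining directions.

It would be interesting to obtain a deterministic algorithm using $f(k)\,M^{O(1)}\log(2+\kappa_k)$ operations, for some function $f$.

## Appendix A: General polyhedra

**Corollary:** Suppose that $P=\{x\in\mathbb R^N:Ax\ge b\}$, given by $M$ inequalities, contains a ball of radius $r>0$ in an affine subspace of codimension $k$. Suppose that the centre $x_0$ of this ball has norm at most $r'$. Then a relative interior point of $P$ can be found in an expected

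$$(M+N)^{O(1)}\,2^{O(\sqrt{k\log(k+2)})}\,\log\big(2+(1+r')/r\big)$$

operations. The polyhedron need not be full-dimensional.

Consider the cone $C=\{(x,s):Ax\ge sb,\ s\ge0\}$. It contains a unit ball of codimension $k+1$ centred at $(x_0,1)/r$. Discard the zero rows and apply the theorem.

If a certificate is returned, the rows in its support vanish on $C$. Restrict the problem to their common kernel, using an orthonormal basis, and again discard the zero rows. The ball lies in this kernel, with a smaller codimension. So this happens at most $k+1$ times.

The last call returns a point $(x,s)$ which is positive on every remaining row; if no row remains, any point of the kernel will do. All discarded rows vanish on $C$, so $(x,s)$ is in the relative interior of $C$. The row $s\ge0$ does not vanish on $C$, so $s>0$. Then $x/s$ is in the relative interior of $P$. ∎

## Appendix B: Implementation issues

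**Logarithms:** The algorithm never evaluates $F_G$, $D$ or $w$. The report of `newton` depends only on the decrement and on a step counter. The integer $g$ can be replaced by any upper bound within a constant factor, and the same holds for the number of steps in `newton`.

**Unknown parameters:** Every output is correct whatever $k$ and $\Lambda$ are. Solutions are certified by (3), and certificates come from an exact linear program. A run with wrong parameters is abandoned if it reaches an undefined instruction.

By section 2.4.6, there are integers $\tau_k=M^{O(1)}2^{O(\sqrt{k\log(k+2)})}$ such that the expected cost is at most $\tau_k\Lambda$ whenever $\kappa_k\le e^\Lambda$. For $i=0,1,2,\dots$, and for each $k\le N$ with $\tau_k\le2^i$, run `hybrid` with $\Lambda=\lfloor2^i/\tau_k\rfloor$. Abandon the run after $4\cdot2^i$ operations.

Fix $k$ with $\kappa_k<\infty$. Once $2^i\ge\tau_k\lceil\log(2+\kappa_k)\rceil$, the parameters of the run for this $k$ are valid. By Markov's inequality, it then succeeds with probability at least $3/4$. Stage $i$ costs $M^{O(1)}2^i$ operations. The expected costs of the later stages therefore form a geometric series, and the total is $M^{O(1)}\tau_k\log(2+\kappa_k)$, simultaneously for all $k$.
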